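# Measurement Thresholds for Locating a Gaussian Block in Tensor-Based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In this paper, we ask how many Kronecker measurements are needed to find where a block-sparse tensor is nonzero, when its entries are not required. The tensor has fixed order $d$ and side $n$. Its $k\times\cdots\times k$ block has uniformly random supports and independent standard Gaussian entries, with $k=n^{\theta+o(1)}$ and $0<\theta<1$. Without noise, the number $m$ of rows per dimension needed to find all but a vanishing fraction of each support has a sharp asymptotic threshold over all sensing matrices and decoders:
$$\tfrac14m^2\ln(1+m^{d-1}/k)=k\ln(n/k).$$
For $d\ge4$, the threshold is a constant multiple of $\sqrt k$. For $d\ge3$, a polynomial-time greedy algorithm with designed matrices attains it and finds the supports exactly. For $d=2$, the initialization of atom-refined multiway orthogonal matching pursuit attains it.

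We then add white Gaussian noise to the signal, at signal-to-noise ratio $s=k^{-\gamma}$ with $0<\gamma<(d-1)\min\{1,(1-\theta)/\theta\}$. The same equation holds with $sm^{d-1}$ in place of $m^{d-1}$. It is sharp for $\gamma\le(d-3)/2$, correct up to a constant factor in $m$ otherwise, and again attained in polynomial time. The matrices that attain it use each dimension to remove noise for the others. When $\gamma>(d-3)/4$, independent Gaussian matrices need polynomially more rows, whatever the decoder.

**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, support recovery, greedy algorithm, noise folding.

## I. INTRODUCTION

Compressive sensing (CS) acquires a sparse vector $x\in\mathbb R^n$ through $y=\Phi x$, where $\Phi$ has $m<n$ rows. Tensor-based CS (TCS) applies one such matrix in each dimension of a tensor [1], [2]:
$$\underline Y=\underline X\times_1\Phi_1\cdots\times_d\Phi_d. \tag{1}$$
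The tensor is block-sparse if it vanishes outside a product $T_1\times\cdots\times T_d$ of $k$-element supports. Greedy reconstruction of such tensors was introduced in [3], and later guarantees for related models include [4]. Reconstruction requires $m\ge k$, since otherwise the entries are undetermined even when the supports are known.

The atom-refined multiway orthogonal matching pursuit (ArMOMP) of Zhao, Fu, Ren and Wang [5] begins by keeping, for each $j$, the $k$ bands of $\underline Y\times_j\Phi_j^*$ with the largest Frobenius norm (F-norm). This step solves no linear system, so it still makes sense when $m<k$. This suggests a question about the Gaussian random signals simulated in [5]. *How small can $m$ be if we only want to locate the block, and how does the answer change under the signal noise considered there?*

The closest results concern multiple measurement vectors (MMV), where $L$ vectors, called snapshots, share a support. Covariance information can identify supports with $k>m$ [6], [7]. Fengler *et al.* [8] proved efficient recovery when $m$ is at least of order $\sqrt k\ln(n/k)$ and $L\gg k$. Ramesh *et al.* [9] determined the order of the necessary $L$ when each snapshot has its own random matrix, using a statistic like the band F-norm. Gao *et al.* [10] gave scaling laws for $n$ proportional to $k$, with a converse that assumes Gaussian codebooks when the channels are unknown.

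These works do not optimize over all matrices, and they take the snapshots as given. In TCS, the snapshots for one dimension are produced by the sensing matrices of the others. Their number can therefore be traded against their quality, and under noise this changes the exponent of the answer.

For the model of Section II, our contributions are as follows.

- We determine the noiseless threshold with its leading constant. The converse places no restriction on the matrices. For $d\ge4$, a block with $k^d$ entries can be located from $\Theta(k^{d/2})$ measurements, and no smaller order suffices.
- We attain the threshold in polynomial time. For $d\ge4$, this saves a factor of order $\ln n$ per dimension relative to the condition of [8]. For $d=2$, we show that the ArMOMP initialization is already optimal for finding almost all indexes.
- Under signal noise, we show that the best matrices supply about $sm^{d-1}$ useful snapshots, whereas independent Gaussian matrices supply the equivalent of $O(s^2m^{d-1})$. For example, if $d=3$, $s=1/k$ and $\theta<2/3$, the optimal $m$ has order $k^{3/4}\ln^{1/4}n$, while Gaussian matrices need $m=\Omega(k)$.

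Several ideas are borrowed. Geometric weights with successive decoding come from sparse superposition codes [11]. Centered outer products of atoms are analyzed in [8], and we use a flat form of restricted isometry as in [12]. The converse uses the leverage-score argument of [13] and an information bound in the manner of [14]. Our treatment of noise is related to subsampling in data streams [15] and to peaky signaling over fading channels [16].

Section II states the problem. Section III presents the algorithm and its optimality without noise, and Section IV treats noise. Section V concludes, and the longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

Tensors are underlined, $*$ denotes transposition, and $\Phi_S$ consists of the columns (atoms) of $\Phi$ indexed by $S\subseteq[n]=\{1,\dots,n\}$. A *band* of a tensor is obtained by fixing one index, and a *fiber* by fixing all but one.

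Throughout, $d\ge2$ and $\theta\in(0,1)$ are fixed, $n\to\infty$, $k=n^{\theta+o(1)}$, and $\Lambda=\ln(n/k)$. Positive constants $C,c$ may depend on fixed parameters and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

*Definition 1:* A *Gaussian random signal* $\underline X\in\mathbb R^{n\times\cdots\times n}$ has independent, uniformly distributed $k$-element supports $T_1,\dots,T_d$. Its entries are independent $N(0,1)$ variables on $T_1\times\cdots\times T_d$ and zero elsewhere.

*Definition 2:* Estimates $\hat T_j$ achieve *approximate location* if $|\hat T_j\triangle T_j|/k\to0$ in probability for every $j$. They achieve *exact location* if $\hat T_j=T_j$ for every $j$ w.h.p.

We use three standard facts.

**(F1)** [17] For $\lambda_\nu\ge0$ and independent squared standard Gaussians $\chi^2_\nu$,
$$\Pr\Big\{\Big|\sum\lambda_\nu(\chi_\nu^2-1)\Big|>2\|\lambda\|_2\sqrt t+2\|\lambda\|_\infty t\Big\}\le2e^{-t}.$$

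**(F2)** [18, Thm. 4.6.1] Let $q\le N$. With probability at least $1-2e^{-t^2}$, all singular values of a $q\times N$ matrix of independent standard Gaussians, or of independent random signs, are within $C(\sqrt q+t)$ of $\sqrt N$.

**(F3)** [19, Sec. 2.8] If independent centered variables satisfy $\sum_l\mathbb E|X_l|^j\le j!\,Vb^{j-2}/2$ for all $j\ge2$, then $\Pr\{|\sum_lX_l|\ge z\}\le2\exp(-z^2/(2V+2bz))$.

### B. PROBLEM STATEMENT

We observe
$$\underline Y=(\underline X+\sigma\underline Z)\times_1\Phi_1\cdots\times_d\Phi_d,\qquad \Phi_j\in\mathbb R^{m\times n}, \tag{2}$$
where $\underline X$ is a Gaussian random signal and $\underline Z$ is an independent tensor of independent $N(0,1)$ entries. The matrices are deterministic, or random and independent of $(\underline X,\underline Z)$. The decoder knows the matrices, $k$ and $\sigma$.

For $\sigma>0$, we write the signal-to-noise ratio as $s=k^d/(\sigma^2n^d)=k^{-\gamma}$, with $\gamma>0$ fixed. For $\sigma=0$, we set $s=1$ and $\gamma=0$ by convention. Let $m_*$ be the positive solution of
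$$\frac{m^2}{4}\ln(1+x)=k\Lambda,\qquad x=\frac{sm^{d-1}}k, \tag{3}$$
and let $x_*$ be the corresponding value of $x$. Table 1 follows from $\ln(1+x)\sim x$ in its first row and $\ln(1+x)\sim\ln x$ in the other two.

**TABLE 1.** Asymptotic solution of (3).

| Range | Noiseless case | $x_*$ | $m_*\sim$ |
|---|---|---|---|
| $\gamma>\frac{d-3}2$ | $d=2$ | $\to0$ | $(4k^{2+\gamma}\Lambda)^{1/(d+1)}$ |
| $\gamma=\frac{d-3}2$ | $d=3$ | $\to\infty$ | $\sqrt{\dfrac{8k\Lambda}{(d-1)\ln\ln n}}$ |
| $\gamma<\frac{d-3}2$ | $d\ge4$ | $\to\infty$ | $\sqrt{\dfrac{8(1-\theta)k}{(d-3-2\gamma)\theta}}$ |

The following lemma, proved in Appendix A, controls the interference between band F-norms.

**Lemma 1.** *Let $q\ge2$, and let $g_1,\dots,g_n$ be independent and uniform on $\{\pm q^{-1/2}\}^q$. Put $H_{ii}=0$ and*
$$H_{il}=\frac{q\langle g_i,g_l\rangle^2-1}{q-1}\qquad(i\ne l).$$

*(a) For fixed $u\in\mathbb R^n\setminus\{0\}$, $i\in[n]$ and $z>0$,*
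$$\Pr\{|(Hu)_i|\ge z\}\le2\exp\Big(-\frac{q(q-1)z^2}{4\|u\|_2^2+Cqz\|u\|_\infty}\Big). \tag{4}$$

*(b) If $D=o(q^2/\ln^2n)$, then w.h.p. all sets $F,F'\subseteq[n]$ of size at most $D$ satisfy*
$$|\mathbf 1_F^*H\mathbf 1_{F'}|\le\frac{C\sqrt D\ln n}{q}\sqrt{|F||F'|}. \tag{5}$$

## III. PROPOSED ALGORITHM

This section describes layered band pursuit (LBP) and then treats its convergence, optimality and complexity. The theorems concern $\sigma=0$. The lemmas are stated so that Section IV can reuse them.

### A. INTRODUCTION OF LBP

#### 1) SENSING MATRIX

Assume $\gamma\le(d-3)/2$, so that $x_*\to\infty$. Fix $\epsilon\in(0,1)$ and set
$$m=\lceil(1+\epsilon)m_*\rceil,\quad x=sm^{d-1}/k,\quad\eta=\epsilon/10,\quad r=\lceil\eta m\rceil,\quad q=m-r.$$
Every dimension uses the same matrix, which has two kinds of rows.

The first $r$ rows are *pool rows*. They are the indicator vectors of fixed disjoint sets $J_1,\dots,J_r\subseteq[n]$, called pools. When $\sigma=0$, the pools partition $[n]$ as evenly as possible. Write $c_h(a)=|T_h\cap J_a|$.

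The other $q$ rows are *coding rows*. Partition $[n]$ as evenly as possible into layers $I_1,\dots,I_B$, and put
$$B=\Big\lfloor\frac{1-\eta}{\eta}\ln x\Big\rfloor,\qquad p_i=\pi_b:=e^{-\eta(b-1)/2}\quad(i\in I_b). \tag{6}$$
The coding rows form the matrix $\Psi$ with columns $\sqrt{p_i}\,g_i$, where the $g_i$ are as in Lemma 1. Note that $B\to\infty$, $B=O(\ln n)$, $q=k^{1/2+o(1)}$ and $\pi_B^2\ge x^{\eta-1}$.

#### 2) INITIALIZATION

Fix a dimension $j$ and write $T=T_j$. For a tuple $\nu=(a_h)_{h\ne j}$ of pool rows, let $y_\nu\in\mathbb R^q$ be the corresponding fiber of $\underline Y$, restricted to the coding rows. Different tuples involve disjoint entries of $\underline X+\sigma\underline Z$. Hence, given the supports and $\Psi$, these snapshots are independent centered Gaussian vectors with covariances
$$\Big(\prod_{h\ne j}c_h(a_h)\Big)\Psi_T\Psi_T^*+\sigma^2\Big(\prod_{h\ne j}|J_{a_h}|\Big)\Psi\Psi^*. \tag{7}$$

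**Algorithm 1: Initialization stage**

1. If $\sigma=0$, take all $L=r^{d-1}$ snapshots, multiply them by $(r/k)^{(d-1)/2}$, and set $\zeta=0$. If $\sigma>0$, obtain the $L$ snapshots and $\zeta$ from Algorithm 3.
2. Form $W=L^{-1}\sum_\nu y_\nu y_\nu^*-\zeta\Psi\Psi^*$.
3. Output the scores $e_i=(q\,g_i^*Wg_i-\operatorname{tr}W)/(q-1)$ for $i\in[n]$.

Each score is a centered and scaled version of $\sum_\nu\langle g_i,y_\nu\rangle^2$, the squared F-norm of a band of an inner product tensor.

#### 3) LAYERED REFINEMENT

Each of the first $B$ iterations admits one more layer. Every iteration subtracts the interference of the selected atoms and reconsiders all earlier decisions.

**Algorithm 2: Layered refinement stage**

1. Set $S^0=\emptyset$.
2. For $t=1,\dots,2B$, let $\hat u^{t-1}_i=p_i\mathbf 1\{i\in S^{t-1}\}$ and compute
$$z^t=e-H\hat u^{t-1},\qquad S^t=\{i\in I_1\cup\dots\cup I_{\min(t,B)}:\ z_i^t\ge(1-\eta)p_i\}.$$
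3. Output $\hat T_j=S^{2B}$.

LBP runs Algorithms 1 and 2 for each $j$.

### B. CONVERGENCE

**Theorem 1.** *Let $\sigma=0$, $d\ge3$ and $\epsilon\in(0,1)$. With the above matrix of $\lceil(1+\epsilon)m_*\rceil$ rows, LBP achieves exact location.*

The theorem rests on two lemmas, proved in Appendices B and C. Let $u_i=p_i\mathbf 1\{i\in T\}$, and define $w$ by
$$e=u+Hu+w. \tag{8}$$

**Lemma 2.** *Let $n^c\le q\le k$ and $0<p_i\le1$, and fix the supports. Suppose that, given $\Psi$, the $L\ge\ln n$ snapshots are independent centered Gaussians with covariances $\alpha_\nu\Psi_T\Psi_T^*+\zeta\Psi\Psi^*$. Suppose also that the $\alpha_\nu\in[0,2^d]$ have average one and that $0\le\zeta\le k/n$. Then w.h.p.*
$$\|w\|_\infty^2\le\frac{Ck^2\ln n}{q^2L}. \tag{9}$$

**Lemma 3.** *With the parameters of Section III-A, if $\|w\|_\infty\le\eta\pi_B/3$ w.h.p., then $S^{2B}=T$ w.h.p. The vector $w$ may depend on $\Psi$ and $T$.*

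*Proof of Theorem 1:* The Chernoff bound for sampling without replacement gives $c_h(a)\le2k/r$ for all $h,a$ w.h.p. Also $\sum_ac_h(a)=k$. Thus Lemma 2 applies with $\alpha_\nu=\prod_{h\ne j}(rc_h(a_h)/k)$ and $L\ge ckx$. Since $m^2\ln(1+x)\ge4k\Lambda$, w.h.p.
$$\|w\|_\infty^2\le\frac{Ck\ln n}{m^2x}\le\frac{C\ln x}{x}=o(\pi_B^2). \tag{10}$$
Lemma 3 completes the proof. ∎

For $d=2$, layers are unnecessary. The next theorem concerns the initialization of [5] without modification. Its part (b) is a tensor counterpart of the thresholding analyses in [9], [20].

**Theorem 2.** *Let $\sigma=0$, and let the $\Phi_j$ have independent entries uniform on $\{\pm m^{-1/2}\}$. Let $\hat T_j$ index the $k$ bands of $\underline Y\times_j\Phi_j^*$, along dimension $j$, with the largest F-norm.*

*(a) If $d=2$ and $m=\lceil(1+\epsilon)m_*\rceil$ for a fixed $\epsilon>0$, this achieves approximate location.*

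*(b) If $C_0\max\{(k\ln n)^{1/2},(k^2\ln n)^{1/(d+1)}\}\le m\le k$ for a sufficiently large constant $C_0$, it achieves exact location.*

The proof is in Appendix D.

*Remark:* A square matrix of random signs is invertible w.h.p. [21]. At $m=k$, the initialization and one least squares step therefore reconstruct $\underline X$ w.h.p. from exactly as many measurements as it has nonzero entries.

### C. OPTIMALITY

**Theorem 3.** *Let $\sigma=0$, $d\ge2$ and $\epsilon\in(0,1)$. If $m\le(1-\epsilon)m_*$, no sensing matrices and decoder achieve approximate location.*

An arbitrary matrix may have atoms of very different sizes, and there is no noise to hide the small ones. We deal with this by revealing part of the support. The revealed atoms then act as noise for most of the others.

Replacing $\Phi_j$ by a matrix with orthonormal rows and the same row space does not change the information in (2). After this replacement, let $\mu_\nu$ be the nonzero eigenvalues of $\bigotimes_{h\ge2}\Phi_{h,T_h}\Phi_{h,T_h}^*$. Define the effective number of snapshots by
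$$\bar L=\mathbb E\sum_\nu\omega_\nu^2,\qquad\omega_\nu=\min\Big\{1,\frac{k\mu_\nu}{n\sigma^2}\Big\},$$
with $\omega_\nu=1$ if $\sigma=0$. There are at most $m^{d-1}$ eigenvalues, and $\mathbb E\sum\mu_\nu\le(km/n)^{d-1}$. Since $\omega_\nu^2\le\omega_\nu$, in both cases
$$\bar L\le sm^{d-1}. \tag{11}$$

**Lemma 4.** *Suppose that deterministic matrices with at most $m$ rows permit approximate location. Put $N=m(m+1)/2$. For every integer $0\le k_0<k$ and every $\tau>0$, there is a number $\kappa\in[0,k]$ such that*
$$\kappa\ge(k-k_0)\Big[1-\frac{(1+\tau)m}{\tau(k_0+1)}-\mathbf 1\{\sigma>0\}\frac m{\tau k}\Big] \tag{12}$$
*and*
$$(\kappa-o(k))\Lambda\le\min\Big\{\frac{\kappa\tau^2\bar L}4,\ \frac N2\ln\Big(1+\frac{k\tau^2\bar L}N\Big)+\frac N4\Big\}. \tag{13}$$
*The $o(k)$ term does not depend on $k_0$ or $\tau$.*

Lemma 4 is proved in Appendix E, and Theorem 3 is deduced in Appendix F.

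### D. COMPLEXITY

Algorithm 1 takes $O(m^{d+1}+nm^2)$ arithmetic operations. To compute $H\hat u$, apply its step 3 to $\sum_i\hat u_ig_ig_i^*$ and subtract $\hat u$, at cost $O(nm^2)$. The total cost of LBP is thus $O(m^{d+1}+nm^2\ln x)$. Without noise, it uses $O(\ln\ln n)$ iterations for $d=3$ and $O(\ln n)$ iterations for $d\ge4$.

## IV. ROBUSTNESS TO NOISE

### A. NOISY MODEL

We now take $\sigma>0$ in (2), which is the noised-signal scenario of [5]. The sensing matrices fold the noise of all $n^d$ entries into the measurements [22]. Throughout this section,
$$s=k^{-\gamma},\qquad0<\gamma<(d-1)\min\{1,(1-\theta)/\theta\}. \tag{14}$$
The condition $\gamma<d-1$ says that $m_*$ is polynomially smaller than $k$. For $\theta\le1/2$, it is the only upper restriction.

Pools that cover $[n]$ would give snapshots that all have signal-to-noise ratio about $s$. We instead use pools of the small common size
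$$J=\lfloor(n/k)s^{1/(d-1)}\rfloor,\qquad\text{and put}\quad\rho=Jk/n.$$
By (14), $J\to\infty$ and $\rho\sim s^{1/(d-1)}$. The pools can be disjoint because $r\le k$. Moreover,
$$\sigma^2J^d=\rho^d/s\le\rho,\qquad\sigma^2J^{d-1}\le k/n. \tag{15}$$

Most pools now miss the support. A fraction of about $s$ of the snapshots meet it in all $d-1$ other dimensions, and these have signal-to-noise ratio at least one. To identify them, we use the sub-tensor $\underline Y^P$ formed by the pool rows of all $d$ dimensions.

**Algorithm 3: Pool selection stage**

1. For each dimension $h$, let $R_h'$ index the bands of $\underline Y^P$ that contain an entry of magnitude greater than one.
2. Restrict $\underline Y^P$ to $R_1'\times\cdots\times R_d'$. Let $R_h\subseteq R_h'$ index the bands whose mean squared entry is below $3/2$.
3. For dimension $j$, output the unscaled snapshots indexed by $\prod_{h\ne j}R_h$, together with $\zeta=\sigma^2J^{d-1}$.

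This stage takes $O(m^d)$ operations.

### B. THEORIES FOR THE NOISY SCENARIO

**Theorem 4.** *Assume (14). There are sensing matrices and a polynomial-time decoder that achieve exact location with*

*(a) $m=\lceil(1+\epsilon)m_*\rceil$ for any fixed $\epsilon\in(0,1)$, if $\gamma\le(d-3)/2$;*

*(b) $m=\lceil C_0m_*\rceil$ for a sufficiently large constant $C_0$, if $\gamma>(d-3)/2$.*

The proof needs one more lemma, established in Appendix G.

**Lemma 5.** *Assume (14) and $r=\Theta(m_*)$. Then w.h.p. $R_h=\{a:c_h(a)=1\}$ and $|R_h|=(1+o(1))r\rho$ for every $h$.*

*Proof of Theorem 4:* By Lemma 5, it suffices to analyze the decoder that is given the sets $\{a:c_h(a)=1\}$. These sets depend only on the supports. By (7) and (15), Lemma 2 applies with $\alpha_\nu=1$ and $L=(1+o(1))sr^{d-1}$.

For (a), use the parameters of Section III-A with the small pools. Then $L\ge ckx$, so (10) holds and Lemma 3 applies.

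For (b), take $r=\lceil m/2\rceil$, $q=m-r$ and all $p_i=1$, and output the indexes of the $k$ largest scores. By Table 1 and (14), $q\le k$, $q^2/k\ge n^c$ and $L\ge n^c$. Hence (4) gives $\|Hu\|_\infty=o(1)$ w.h.p. Also, (9) gives
$$\|w\|_\infty^2\le\frac{Ck^2\ln n}{sm^{d+1}}\le\frac1{16}$$
when $C_0$ is large. By (8), the $k$ largest scores are those in $T$. ∎

The next two theorems are proved in Appendix F.

**Theorem 5.** *Assume (14). No sensing matrices and decoder achieve approximate location with*

*(a) $m\le(1-\epsilon)m_*$ for a fixed $\epsilon\in(0,1)$, if $\gamma\le(d-3)/2$;*

*(b) $m\le m_*/7$, if $\gamma>(d-3)/2$.*

**Theorem 6.** *Assume (14), and let the $\Phi_j$ be independent matrices of independent $N(0,1/m)$ entries. If some decoder achieves approximate location, then for large $n$,*
$$m\ge c\min\{k,\ (k^{2+2\gamma}\Lambda)^{1/(d+1)}\}.$$

*Remark:* By Theorems 4 and 5, the optimal exponent of $k$ is $\max\{\frac12,\frac{2+\gamma}{d+1}\}$. The exponent for the Gaussian matrices used in [5] is at least $\min\{1,\frac{2+2\gamma}{d+1}\}$. Within (14), the latter is strictly larger whenever $\gamma>(d-3)/4$.

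## V. CONCLUSION

We have determined the number of Kronecker measurements needed to locate a Gaussian block of polynomial size. The leading constant is exact without noise and, within (14), for $\gamma\le(d-3)/2$. In the rest of (14), we have determined the order only. All upper bounds are attained in polynomial time by band F-norm methods.

The results are asymptotic, and we report no simulations. LBP relies on the known variance of the entries and is not analyzed under noise added after sampling. The leading constant in Theorem 4(b), and that for exact noiseless location when $d=2$, are not settled here.

## APPENDIX

### A. PROOF OF LEMMA 1

Let $v_i=\sqrt{q/(q-1)}\,(g_ig_i^*-I/q)$. Then $\|v_i\|_F=1$, and $\langle v_i,v_l\rangle=H_{il}$ for $i\ne l$.

For a fixed symmetric $M$, the variable $\langle v_i,M\rangle$ is a centered polynomial of degree two in independent signs. Its variance is at most $2\|M\|_F^2/(q(q-1))$, with equality if $M$ has zero diagonal. The Bonami inequality $\|\cdot\|_{L^j}\le(j-1)\|\cdot\|_{L^2}$ for such polynomials [19, Ch. 5] gives
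$$\mathbb E|\langle v_i,M\rangle|^j\le j!\,(C\|M\|_F/q)^j\qquad(j\ge2). \tag{16}$$

(a) Given $g_i$, the variables $H_{il}$, $l\ne i$, are independent and centered, with variance $2/(q(q-1))$. By (16), (F3) applies with $V=2\|u\|_2^2/(q(q-1))$ and $b=C\|u\|_\infty/q$. This gives (4).

(b) Write $v_F=\sum_{i\in F}v_i$. Let $F,F'$ be disjoint with $|F'|\le|F|=a$. Condition on the atoms in $F'$. By (16) and (F3), for a large constant $C_1$,
$$|\langle v_F,v_{F'}\rangle|\le C_1a\|v_{F'}\|_F\ln n/q$$
except with probability $2n^{-4a}$. There are at most $n^{3a}$ such pairs, so w.h.p. this holds for all pairs and all $a\ge1$.

Put $\delta_0=C_1\sqrt D\ln n/q=o(1)$, and let $K_0$ be the maximum of $\|v_{F'}\|_F/\sqrt{|F'|}$ over $1\le|F'|\le D$. Disjoint sets of size at most $D$ then satisfy $|\mathbf 1_F^*H\mathbf 1_{F'}|\le\delta_0K_0\sqrt{|F||F'|}$.

For arbitrary sets of size at most $D$, let $\Pi$ be a uniformly random subset of $[n]$. Since $H$ has zero diagonal,
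$$|\mathbf 1_F^*H\mathbf 1_{F'}|=4\,|\mathbb E_\Pi\,\mathbf 1_{F\cap\Pi}^*H\mathbf 1_{F'\setminus\Pi}|\le4\delta_0K_0\sqrt{|F||F'|}.$$
Taking $F=F'$ yields $K_0^2\le1+4\delta_0K_0$. Thus $K_0\le2$ for large $n$, which proves (5). ∎

### B. PROOF OF LEMMA 2

Applying step 3 of Algorithm 1 to $\Psi_T\Psi_T^*=\sum_lu_lg_lg_l^*$ gives exactly $u+Hu$. Hence $w$ results from applying it to $W'=W-\Psi_T\Psi_T^*$.

By (F2), w.h.p. $\|\Psi_T\|^2\le Ck/q$ and $\|\Psi\|^2\le Cn/q$. Condition on such a $\Psi$. Every snapshot covariance then has norm at most $Ck/q$.

The $\alpha_\nu$ have average one. Thus, for a fixed unit vector $v$, the variable $v^*W'v$ has the form $\sum_\nu\lambda_\nu(\chi_\nu^2-1)$ with $0\le\lambda_\nu\le Ck/(qL)$. By (F1) with $t=3\ln n$, w.h.p.
$$|v^*W'v|\le C(k/q)\sqrt{\ln n/L}$$
for all $n$ vectors $g_i$ and all $q$ coordinate vectors. This bounds both $g_i^*W'g_i$ and $\operatorname{tr}W'/q$, and (9) follows. ∎

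### C. PROOF OF LEMMA 3

W.h.p. $|T\cap I_b|\le(1+o(1))k/B$ for every $b$. Fix such a $T$. Let $u^{(t)}$ be the restriction of $u$ to layers $t,\dots,B$, with $u^{(t)}=0$ for $t>B$. By (8),
$$z^t=u+\xi^t+Hf^{t-1}+w,\qquad\xi^t=Hu^{(t)},\quad f^{t-1}=u-u^{(t)}-\hat u^{t-1}. \tag{17}$$
The vector $\xi^t$ does not depend on the decisions of the algorithm. The vector $f^{t-1}$ equals $\pm p_i$ at the admitted indexes misclassified by $S^{t-1}$, and vanishes elsewhere.

*Interference from undecoded layers.* For $t\le B$, we have $\|u^{(t)}\|_\infty\le\pi_t$ and
$$\|u^{(t)}\|_2^2\le\frac{(1+o(1))k\pi_t^2}{B(1-e^{-\eta})}\le\frac{(1+o(1))k\pi_t^2}{(1-\eta)^2\ln x}.$$
Also $q\sim(1-\eta)m$, $q=o(k/\ln x)$ and $m^2\ln x\ge(4-o(1))(1+\epsilon)^2k\Lambda$. Put $A=(1-\eta)^4(1+\epsilon)^2$. For each fixed $y>0$, (4) gives, uniformly in $i$ and $t$,
$$\Pr\{|\xi_i^t|\ge y\pi_t\}\le(k/n)^{Ay^2-o(1)}. \tag{18}$$
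The choice $\eta=\epsilon/10$ ensures $A(1-2\eta)^2>1$.

Call an admitted index $i$ *bad at iteration $t$* if either

- $i\in T$ and $|\xi_i^t|>\eta p_i/3$, or
- $i\notin T$ and $|\xi_i^t|>(1-2\eta)p_i$.

No index is bad for $t>B$. For $t\le B$, admitted indexes have $p_i\ge\pi_t$. The expected number of bad indexes is therefore at most
$$k(k/n)^{A\eta^2/9-o(1)}+n(k/n)^{A(1-2\eta)^2-o(1)}\le k^{1-2c_0}$$
for some constant $c_0\in(0,1/2)$. By Markov's inequality, w.h.p. every iteration has at most $D_0=k^{1-c_0}$ bad indexes.

Choose a constant $K\ge1$ with $A(\eta K/3)^2(1-\theta)\ge3$. By (18) and a union bound, w.h.p. every bad index at iteration $t$ has $p_i<K\pi_t$.

Finally, apply Lemma 1(b) with $D=\lceil4K^2D_0\rceil$. Its coefficient is $\delta=C\sqrt D\ln n/q=k^{-c_0/2+o(1)}$. We work on the intersection of these events with $\{\|w\|_\infty\le\eta\pi_B/3\}$. The rest of the argument is deterministic.

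*Propagation of errors.* Put $\mathcal E_0=0$ and
$$\mathcal E_t=\max_{b\le\min(t,B)}\pi_b\,|(S^t\triangle T)\cap I_b|^{1/2}.$$
We prove by induction that, for $t\ge1$,
$$\mathcal E_t\le2K\pi_{\min(t,B)}\sqrt{D_0}. \tag{19}$$
By (17), a misclassified index that is not bad satisfies $|(Hf^{t-1})_i|\ge\eta p_i/3$. Since $f^0=0$, (19) holds for $t=1$.

Assume (19) at $t-1$. Then each layer admitted by that time contains at most $D$ errors. Let $b\le\min(t,B)$, and let $F\subseteq I_b$ be a set of at most $D$ indexes on which $Hf^{t-1}$ has constant sign and magnitude at least $\eta\pi_b/3$. Split $f^{t-1}$ by layer and sign, and apply (5) to each part:
$$\eta\pi_b|F|/3\le|\mathbf 1_F^*Hf^{t-1}|\le2B\delta\sqrt{|F|}\,\mathcal E_{t-1}.$$
Therefore $\pi_b\sqrt{|F|}\le6B\delta\mathcal E_{t-1}/\eta$.

We have $B\delta\to0$ and $\pi_b\ge e^{-\eta/2}\pi_{\min(t-1,B)}$, so this bound forces $|F|<D$. Hence no such set has $D$ elements, and the bound applies to the full set of such indexes of each sign. Adding the bad indexes gives
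$$\mathcal E_t\le\Omega\,\mathcal E_{t-1}+\begin{cases}K\pi_t\sqrt{D_0},&t\le B,\\0,&t>B,\end{cases}\qquad\Omega=\frac{12B\delta}\eta=k^{-c_0/2+o(1)}.$$
This proves (19). It also gives $\mathcal E_{2B}\le2K\Omega^B\pi_B\sqrt{D_0}<\pi_B$, because $B\to\infty$. A single error would contribute at least $\pi_B$, so $S^{2B}=T$. ∎

### D. PROOF OF THEOREM 2

Take $j=1$ and $T=T_1$. Let $g_i$ be the atoms of $\Phi_1$, and define $H$ with $q=m$. Put $\Sigma_h=\Phi_{h,T_h}\Phi_{h,T_h}^*$, which has trace $k$. By (F2), w.h.p. $\|\Sigma_h\|\le K_1k/m$ for all $h$, where $K_1=(1+C\sqrt{m/k})^2$.

Given the matrices and supports, the $i$th band is centered Gaussian with covariance $(g_i^*\Sigma_1g_i)\bigotimes_{h\ge2}\Sigma_h$. Its squared F-norm, divided by $k^{d-1}$, is
$$g_i^*\Sigma_1g_i+w_i=\frac km+\Big(1-\frac1m\Big)(\mathbf 1_T+H\mathbf 1_T)_i+w_i. \tag{20}$$
Here $w_i=(g_i^*\Sigma_1g_i)\sum\lambda_\nu(\chi_\nu^2-1)$ with $\sum\lambda_\nu=1$. On the above event, $\|\lambda\|_2^2\le\|\lambda\|_\infty\le(K_1/m)^{d-1}$. For $t=O(\ln n)$, (F1) then gives the conditional bound
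$$\Pr\Big\{|w_i|>(2+o(1))\sqrt{K_1^{d+1}k^2t/m^{d+1}}\Big\}\le2e^{-t}. \tag{21}$$

(a) Now $K_1=1+o(1)$ and $m^3\sim4(1+\epsilon)^3k^2\Lambda$. By (4), $\|H\mathbf 1_T\|_\infty=o(1)$ w.h.p. By (21), for fixed $y>0$ and large $n$,
$$\Pr\{|w_i|\ge y\}\le2(k/n)^{(1+\epsilon)^2y^2}.$$
Fix $y_0\in(1/(1+\epsilon),1)$. W.h.p. only $o(k)$ indexes outside $T$ have $w_i\ge y_0$, and only $o(k)$ indexes in $T$ have $w_i\le-(1-y_0)/2$. By (20), every remaining member of $T$ outranks every remaining non-member. The top $k$ indexes therefore differ from $T$ in $o(k)$ places.

(b) Now $K_1=O(1)$. For large $C_0$, (4) and (21) with $t=3\ln n$ give $\|H\mathbf 1_T\|_\infty\le1/8$ and $\|w\|_\infty\le1/8$ w.h.p. Then (20) separates $T$ from its complement. ∎

### E. PROOF OF LEMMA 4

Assume that the rows are orthonormal. Write $T=T_1$, let $\phi_i$ be the atoms of $\Phi_1$, and put $\Sigma_S=\sum_{i\in S}\phi_i\phi_i^*$. Entropy, mutual information and relative entropy are denoted by $\mathsf H$, $\mathsf I$ and $\mathsf D$.

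*Light atoms.* List $T$ in random order as $t_1,\dots,t_k$, and let $U=\{t_1,\dots,t_{k_0}\}$. Define
$$\ell_i=\sup_v\{2\langle\phi_i,v\rangle-v^*\Sigma_Uv\}.$$
This equals $\phi_i^*\Sigma_U^\dagger\phi_i$ if $\phi_i$ lies in the range of $\Sigma_U$, and is infinite otherwise. Call $i\notin U$ *light* if $\ell_i\le\tau$ and, when $\sigma>0$, also $\|\phi_i\|^2\le\tau k/n$. Let $Q$ be the set of light indexes, and put
$$T'=T\cap Q,\qquad k'=|T'|,\qquad n'=|Q|,\qquad\kappa=\mathbb Ek'.$$

The leverage scores $\phi_{t_a}^*\Sigma_{U\cup\{t_{k_0+1}\}}^\dagger\phi_{t_a}$, $a\le k_0+1$, are exchangeable and sum to at most $m$. The last one equals $\ell/(1+\ell)$ with $\ell=\ell_{t_{k_0+1}}$, read as one if $\ell=\infty$. Markov's inequality gives
$$\Pr\{\ell>\tau\}\le\frac{(1+\tau)m}{\tau(k_0+1)}.$$
Similarly, $\sum_i\|\phi_i\|^2\le m$ gives $\Pr\{\|\phi_{t_{k_0+1}}\|^2>\tau k/n\}\le m/(\tau k)$. These two bounds prove (12).

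*Information required.* Reveal $G=(T_2,\dots,T_d,U,T\setminus Q)$. Given $G$, the set $T'$ is uniform among the $k'$-subsets of $Q$. Also $\mathbb E[k'\mid U]=(k-k_0)n'/(n-k_0)\le kn'/n$. Since $y\ln y\ge-1$ on $[0,1]$,
$$\mathsf H(T\mid G)=\mathbb E\ln\binom{n'}{k'}\ge\mathbb E\Big[k'\ln\frac{n'}k\Big]=\kappa\Lambda+\mathbb E\Big[k'\ln\frac{n'}n\Big]\ge\kappa\Lambda-k.$$

Adding or deleting indexes so that $|\hat T_1|=k$ at most doubles the error. We may therefore assume $|\hat T_1|=k$ and $\mathbb E|T\setminus\hat T_1|=o(k)$. Given $\hat T_1$, the set $T$ is described by $T\cap\hat T_1$ and a list of the missing indexes. Thus
$$\mathsf H(T\mid\underline Y,G)\le k\ln2+\mathbb E|T\setminus\hat T_1|\ln n=o(k\Lambda),$$
and so
$$\mathsf I(T';\underline Y\mid G)\ge(\kappa-o(k))\Lambda. \tag{22}$$

*Information available.* Fix a value of $G$, and put $\Sigma_0=\Sigma_{T\setminus Q}\succeq\Sigma_U$ and $\Delta=\Sigma_{T'}$. Rotate each dimension $h\ge2$ to diagonalize $\Phi_{h,T_h}\Phi_{h,T_h}^*$. The fibers in dimension one are then independent given $T'$. Those with zero eigenvalue carry no information, and we may assume that at least one other fiber exists. The others have laws
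$$N(0,\ M_\nu+\mu_\nu\Delta),\qquad M_\nu=\mu_\nu\Sigma_0+\sigma^2I.$$
Let $P_\Delta$ be their joint law. If $\sigma=0$, restrict to the range of $\Sigma_0$, which contains all light atoms. Each $M_\nu$ is then invertible.

Equip the space of symmetric matrices, whose dimension is at most $N$, with the Euclidean norm
$$\|\Delta\|_G^2=\sum_\nu\mu_\nu^2\|M_\nu^{-1/2}\Delta M_\nu^{-1/2}\|_F^2.$$
For $M,M'\succeq I$, the quantity $\mathsf D(N(0,M)\|N(0,M'))$ is the Bregman divergence of $-\frac12\ln\det$. On this convex set, the second derivative of that function in a direction $E$ is at most $\frac12\|E\|_F^2$. The divergence is thus at most $\frac14\|M-M'\|_F^2$. Whitening each fiber by $M_\nu^{-1/2}$ yields
$$\mathsf D(P_\Delta\|P_{\Delta'})\le\tfrac14\|\Delta-\Delta'\|_G^2\qquad(\Delta,\Delta'\succeq0). \tag{23}$$

For light $i$, we have $\mu_\nu\phi_i^*M_\nu^{-1}\phi_i\le\ell_i$. If $\sigma>0$, this quantity is also at most $\mu_\nu\|\phi_i\|^2/\sigma^2$. It is therefore at most $\tau\omega_\nu$, which gives $\|\phi_i\phi_i^*\|_G^2\le\tau^2\sum\omega_\nu^2$. The variance formula for sampling without replacement now gives
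$$V:=\mathbb E\big[\|\Delta-\bar\Delta\|_G^2\mid G\big]\le k'\tau^2\sum_\nu\omega_\nu^2,\qquad\bar\Delta=\mathbb E[\Delta\mid G].$$

We bound the information in two ways, still for fixed $G$. First, by (23),
$$\mathsf I(T';\underline Y)\le\mathbb E\,\mathsf D(P_\Delta\|P_{\bar\Delta})\le V/4.$$

Second, let $\Xi$ be an independent standard Gaussian vector for the norm $\|\cdot\|_G$. Let $\tilde\Delta$ be the positive semidefinite matrix nearest to $\Delta+\Xi$ in this norm. Then $\|\Delta-\tilde\Delta\|_G\le\|\Xi\|_G$. The chain rule, the Gaussian channel capacity bound and (23) give
$$\begin{aligned}\mathsf I(T';\underline Y)&\le\mathsf I(T';\Delta+\Xi)+\mathsf I(T';\underline Y\mid\Delta+\Xi)\\&\le\frac N2\ln\Big(1+\frac VN\Big)+\mathbb E\,\mathsf D(P_\Delta\|P_{\tilde\Delta})\le\frac N2\ln\Big(1+\frac VN\Big)+\frac N4.\end{aligned}$$
Here we used that $N\ln(1+V/N)$ increases with $N$.

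Finally, $k'$ is independent of $T_2,\dots,T_d$, so $\mathbb EV\le\kappa\tau^2\bar L$. Averaging over $G$, applying Jensen's inequality and using (22) proves (13). ∎

### F. PROOFS OF THEOREMS 3, 5 AND 6

Suppose that approximate location is achieved. As in Appendix E, take $|\hat T_j|=k$, so the expected total error is $o(k)$. For Theorems 3 and 5, we may fix a realization of the matrices whose expected error is no larger than the average.

*The case $x_*\to\infty$.* This covers Theorem 3 for $d\ge3$ and Theorem 5(a). Apply Lemma 4 with $m=\lfloor(1-\epsilon)m_*\rfloor$. Fix a small $\beta>0$, and take $k_0=\lceil\beta k\rceil$ and $\tau=m/(\beta^2k)=o(1)$. Then (12) gives $\kappa\ge(1-3\beta-o(1))k$, while (11) gives $k\tau^2\bar L/N\le2x_*/\beta^4$. By (13) and (3),
$$(1-3\beta-o(1))k\Lambda\le(1+o(1))\frac{m^2}4\ln(1+x_*)\le(1+o(1))(1-\epsilon)^2k\Lambda.$$
This is false for small $\beta$.

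*The case $d=2$, $\sigma=0$.* Again let $m=\lfloor(1-\epsilon)m_*\rfloor$. Take $k_0=\lceil(1-\beta)k\rceil$ and $\tau=(1+\beta)m/k_0=o(1)$. Then $\kappa\ge(\beta^2/(1+\beta)-o(1))k$ and $\bar L\le m$. Dividing the first bound in (13) by $\kappa$ gives
$$(1-o(1))\Lambda\le\frac{\tau^2m}4\le(1+o(1))\Big(\frac{1+\beta}{1-\beta}\Big)^2(1-\epsilon)^3\Lambda.$$
This is also false for small $\beta$, which completes Theorem 3.

*Theorem 5(b).* Whenever $m\le k/16$, take $k_0=\lfloor k/2\rfloor$ and $\tau=16m/k\le1$. Then $\kappa\ge k/3$, and (13) yields
$$m^2\bar L\ge(1-o(1))k^2\Lambda/64. \tag{24}$$
This applies to $m\le m_*/7$, since $m_*=o(k)$. By (11) and Table 1, it gives $m^{d+1}\ge(1-o(1))m_*^{d+1}/256$. Since $7^3>256$, we have a contradiction.

*Theorem 6.* We may assume $m\le k/16$. By (F2) with $t=\sqrt k$, except with probability $Ce^{-k}$,
$$\|(\Phi_h\Phi_h^*)^{-1/2}\Phi_{h,T_h}\|^2\le Ck/n\qquad\text{for every }h.$$
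On this event, $\omega_\nu\le C(k/n)^d/\sigma^2=Cs$. The average of $\bar L$ over the matrices is therefore at most $Cs^2m^{d-1}$.

By Markov's inequality, some realization has $\bar L$ at most twice its average and expected error at most three times the average error. Applying (24) to that realization gives $s^2m^{d+1}\ge ck^2\Lambda$. ∎

### G. PROOF OF LEMMA 5

From (3) and $\ln(1+x)\le x$, we have $m_*\ge k^{(2+\gamma)/(d+1)}$ for large $n$. Moreover,
$$\frac{2+\gamma}{d+1}-\frac\gamma{d-1}=\frac{2(d-1-\gamma)}{d^2-1}>0.$$
Hence $r\rho\ge n^c$. Also $\rho\le n^{-c}$, since $\gamma>0$.

The total count $\sum_ac_h(a)$ is hypergeometric with mean $r\rho$, so it equals $(1+o(1))r\rho$ w.h.p. Furthermore,
$$\mathbb E\sum_ac_h(a)(c_h(a)-1)\le r\rho^2,\qquad\Pr\{c_h(a)\ge t\}\le\rho^t\quad(t\in\mathbb N).$$
Thus w.h.p., in every dimension, there are $(1+o(1))r\rho$ pools with count one, the average nonzero count is $1+o(1)$, and all counts are bounded by a constant. Fix such supports.

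The entries of $\underline Y^P$ are independent centered Gaussians with variances $\prod_hc_h(a_h)+\sigma^2J^d$. If $c_h(a)=0$, every entry of band $a$ has variance at most $n^{-c}$ by (15). If $c_h(a)\ge1$, the band has at least $n^c$ independent entries of variance at least one. A union bound shows that w.h.p. $R_h'=\{a:c_h(a)\ge1\}$ for all $h$.

Now restrict $\underline Y^P$ to these sets, which depend only on the supports. The mean squared entry of band $a$ has expectation $c_h(a)+o(1)$. It is an average of at least $n^c$ independent squared Gaussians with bounded variances. By (F1), w.h.p. all these averages are within $o(1)$ of their expectations. The threshold $3/2$ therefore retains exactly the pools with count one. ∎
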